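# The Buffer Length Needed for Unbiased Linear Aggregation in Time-Triggered Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In time-triggered semi-asynchronous federated learning (FL), tier $m\in\{1,\dots,M\}$ can upload only in slots divisible by $m$. With orthogonal access, the last $M$ slots always suffice to give every tier its correct weight. This paper asks how far back the server must look when it receives only over-the-air sums. We assume that all $M$ tiers are nonempty and allow arbitrary real, time-varying weights at the clients and the server. As $M\to\infty$, the largest fraction of slots in which a buffer of length $\lambda M$ yields an unbiased aggregate tends to $2-2/\lambda$ for $1\le\lambda\le2$. The optimal mean look-back is $(\sqrt2+o(1))M$, and unbiasedness in every slot requires $(2-o(1))M$. A scheme with overlapping pairs of frames attains these limits. The buffer length $M$ used by SA-AirFed permits unbiasedness in every slot if and only if $M\le7$. Finally, for small $\epsilon$ and large $M$, $\Theta(\log(1/\epsilon))$ parallel sub-bands are necessary and sufficient for unbiasedness in every slot with a buffer of length $(1+\epsilon)M$.**

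***Index Terms*—Time-triggered federated learning, over-the-air computation, aggregation bias, staleness, converse bounds.**

## I. Introduction

Semi-asynchronous FL lets fast clients keep working while slow clients finish. In TTFed [2] and LESSON [3], clients are grouped into $M$ tiers by latency, and tier $m$ reports in slots $m,2m,\dots$. SA-AirFed [1] combines this schedule with over-the-air computation (AirComp) [4]. Its parameter server (PS) receives one weighted sum per slot and mixes the current sum with the previous $N$ sums. It sets $N=M$, because such a buffer contains the latest upload of every tier.

Having every tier in the buffer does not mean that the PS can weight every tier correctly. Uploads that share a slot can only be rescaled together, and a received sum may be needed by many later aggregates. We therefore ask how long the buffer must be before *some* choice of weights gives each tier its share of the data.

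Earlier work does not answer this question. Incremental aggregated gradient methods [5] and their federated versions [6] keep the latest gradient of each client, which needs separate uploads or a running sum over the whole past. Other semi-asynchronous AirComp designs use periodic aggregation [7] or grouping [8], and [9] studies the bias caused by unequal channels. The closest methods are the quadratic program of [1] and momentum approximation [10], which reweight buffered sums by least squares. Neither determines the limits of a joint client and server design on this schedule.

One could try to separate all $M$ tiers from the buffered sums. The weight matrix must then have rank $M$, so the window must contain distinct multiples of $1,\dots,M$. This is the problem of Erdős and Pomerance [11], and some windows with length of order $M\log M/\log\log M$ fail [12]; see also [13]. The PS needs only one linear combination, however, and we show that this has a linear cost with sharp constants.

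This paper makes four contributions, all for linear aggregation with $M$ nonempty tiers.

- We prove that a buffer of length $\lambda M$, $1\le\lambda\le2$, is unbiased in at most a fraction $2-2/\lambda+o(1)$ of the slots, and that the mean look-back is at least $(\sqrt2-o(1))M$. The bounds are stable under a small bias tolerance that does not depend on $M$.
- We show that unbiasedness in every slot needs $N=2M-O(M^{0.525})$, and that $N=M$ suffices exactly for $M\le7$.
- We give a twin-frame scheme with nonnegative weights that attains the asymptotic limits.
- We show that, with $R$ sub-bands and large $M$, the relative excess of the required buffer over $M$ decays exponentially in $R$, and no faster.

Section II sets up the model, Section III states the converse results, and Section IV gives the schemes. Section V works out examples and Section VI concludes. Table I lists the notation.

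**TABLE I: Notation**

| Notation | Definition |
|---|---|
| $M$, $N$, $R$ | Number of tiers, buffer length, number of sub-bands |
| $p_m$ | Share of the data held by tier $m$ |
| $a_{k,m}$, $s_k$ | Client-side and server-side weights of slot $k$ |
| $G_m(s)$, $B(s)$ | Gain of tier $m$, bias of decoder $s$ |
| $A_\delta(t)$, $\bar A_\delta$ | Look-back needed at slot $t$ for bias at most $\delta$, and its mean |
| $\Psi_\delta(N)$ | Fraction of slots with $A_\delta(t)\le N$ |
| $N^*(M)$, $N_R^*(M)$ | Least buffer for unbiasedness in every slot, with one or $R$ sub-bands |

## II. System Model

### A. Client Side and Server Side Aggregation

Slots are indexed by $k\in\mathbb Z$, so start-up effects are ignored. Tier $m\in\{1,\dots,M\}$ holds a share $p_m>0$ of the data, with $\sum_m p_m=1$, and is available in slot $k$ if and only if $m\mid k$. After channel equalization, the PS receives

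$$\mathbf y^{(k)}=\sum_{m\le M,\ m\mid k}p_m\,a_{k,m}\,\mathbf g_m^{(k-m)}+\mathbf n^{(k)}, \tag{1}$$

where $\mathbf g_m^{(k-m)}$ is the gradient of tier $m$ at the model of slot $k-m$, and $\mathbf n^{(k)}$ is noise. We call the real array $a=(a_{k,m})$ the *encoder*. At slot $t$, the PS chooses a real vector $s$, called the *decoder*, and forms

$$\mathbf u^{(t)}=\sum_{k=t-N}^{t}s_k\,\mathbf y^{(k)}. \tag{2}$$

The decoder may change with $t$, and $s_k=0$ outside its window.

The inter-tier weight of [1] is $\alpha_m^{(k)}=p_ma_{k,m}$. Our converse results impose no sign or power constraint. They hold for every array $a$, and hence for every realization of adaptively chosen weights.

**Definition 1 (Gain and Bias)** The gain of tier $m$ and the bias of a decoder $s$ are

$$G_m(s)=\sum_{k:\ m\mid k}s_k\,a_{k,m},\qquad B(s)=\frac1M\sum_{m=1}^M|G_m(s)-1|. \tag{3}$$

The decoder is *unbiased* if $B(s)=0$.

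If the model is held fixed, the noiseless aggregate is $\sum_m p_mG_m(s)\mathbf g_m$. It equals the global gradient $\sum_m p_m\mathbf g_m$ for all tier gradients exactly when $B(s)=0$. For equal shares, $B(s)$ is the largest error over tier gradients of norm at most one.

**Definition 2 (Look-Back)** For a given encoder, an interval is *$\delta$-decodable* if some decoder supported on its slots has $B(s)\le\delta$. The look-back $A_\delta(t)$ is the least integer $N\ge0$ for which $[t-N,t]$ is $\delta$-decodable, or $\infty$ if there is none.

The look-back is the age of the oldest signal that the aggregate must use. Storing partial sums saves memory but does not reduce it.

### B. Problem Formulation

We seek encoders that maximize the first and minimize the second of

$$\Psi_\delta(N)=\limsup_{T\to\infty}\frac{\#\{1\le t\le T:A_\delta(t)\le N\}}{T},\qquad \bar A_\delta=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TA_\delta(t). \tag{4}$$

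We also study $N^*(M)$, the least $N$ for which some encoder has $A_0(t)\le N$ for all $t$. With orthogonal access, $N=M-1$ suffices in every slot.

## III. Converse Analysis

**Theorem 1 (Bias–Buffer Trade-off)** For every $\epsilon>0$ there are $\delta>0$ and $M_0$ such that, for all $M\ge M_0$ and every encoder,

$$\Psi_\delta(\lambda M)\le2-\frac2\lambda+\epsilon\quad(1\le\lambda\le2),\qquad \bar A_\delta\ge(\sqrt2-\epsilon)M. \tag{5}$$

*Proof:* Given in Appendix B.

The proof rests on a locking effect. If two tiers appear in a decodable window only through one common slot, their encoder weights in that slot must agree. In another window, a chain of such locked slots forces the contributions to alternate between $1$ and $0$, and a chain of the wrong parity cannot be satisfied. We show that these chains occur almost everywhere in the schedule. This restricts how decodable windows can overlap.

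**Theorem 2 (Unbiasedness in Every Slot)**

1. $N^*(M)\le M$ if and only if $M\le7$.
2. For all sufficiently large $M$,
$$2M-2-6M^{0.525}<N^*(M)\le2M-2. \tag{6}$$

*Proof:* Given in Appendix C.

**Remark 1 (The Rule $N=M$)** Take $\lambda=1$ in (5). For large $M$, a buffer of length $M$ leaves a bias above $\delta$ in all but a fraction $\epsilon$ of the slots, however the weights are optimized. Exact unbiasedness in every slot is already impossible for $M=8$, the value used in the IoT experiments of [1].

**Remark 2 (Client Memory)** A tier might send a linear combination of its own past gradients. The theorems still apply, with $p_ma_{k,m}$ equal to the sum of the coefficients. Sending only gradient differences is no exception, since the PS must then add all past signals, together with their noise.

**Remark 3 (Scope)** The theorems concern individual aggregates and do not bound the final training loss. Biases can cancel over time, and the PS can skip updates. The results also rely on tiers transmitting only in their available slots. We have not optimized $\delta$ or $M_0$.

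## IV. Asymptotically Optimal Aggregation Algorithms

### A. Twin Frames

Any $M$ consecutive slots contain an available slot of every tier. Disjoint frames of length $M$ therefore give an unbiased scheme whose mean look-back is about $3M/2$. Algorithm 1 improves on this by overlapping the frames in pairs.

> **Algorithm 1: Twin-frame aggregation with integer shift $1\le h\le M$**
>
> Divide time into periods of $M+h$ slots. Number the slots of a period $1,\dots,M+h$. Its frames are $F=[1,M]$ and $F'=[h+1,M+h]$.
>
> **Client side (tier $m$, in each period):**
> If the tier is available in $F\cap F'$, set $a_{k,m}=1$ in one such slot. Otherwise set $a_{k,m}=1$ in one available slot of $F\setminus F'$ and one of $F'\setminus F$. Set all other weights to zero.
>
> **Server side (in each slot):**
> Set $s_k=1$ on the most recently completed frame and $s_k=0$ elsewhere.

**Theorem 3 (Achievability)** Algorithm 1 is unbiased and has $A_0(t)\le2M-2$ for all $t$. Moreover,

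$$\Psi_0(M+h-2)\ge\frac{2h}{M+h},\qquad \bar A_0\le M-\frac32+\frac{M^2+h^2}{2(M+h)}. \tag{7}$$

*Proof:* Both frames contain a multiple of every tier, so the client rule is well defined. It places exactly one upload of each tier in each frame, so all gains equal one. Frame $F$ is used for $h$ slots, with look-backs $M-1,\dots,M+h-2$. Frame $F'$ is used for $M$ slots, with look-backs $M-1,\dots,2M-2$. Counting and averaging give (7). ∎

Choose $h=(\lambda-1)M+O(1)$ for the first bound in (7), and $h=(\sqrt2-1)M+O(1)$ for the second. Since $A_\delta\le A_0$, Theorem 1 gives the following limits.

**Corollary 1 (Exact Asymptotics)** For each $\lambda\in[1,2]$,

$$\lim_{M\to\infty}\sup_a\Psi_0(\lambda M)=2-\frac2\lambda,\qquad \lim_{M\to\infty}\inf_a\frac{\bar A_0}{M}=\sqrt2. \tag{8}$$

**Remark 4 (Normalization)** In [1], both sets of weights are nonnegative and sum to one. To meet these constraints, divide the encoder weights of slot $k$ by $\sigma_k=\sum_{m\mid k}p_ma_{k,m}$ and multiply $s_k$ by $\sigma_k$. If $\sigma_k=0$, give the slot to tier 1 with server weight zero. The gains are unchanged, and the server weights sum to $\sum_mp_mG_m=1$.

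### B. Several Sub-Bands

Suppose that each slot carries $R$ parallel AirComp sums. Then $a_{k,m},s_k\in\mathbb R^R$ and $G_m(s)=\sum_{k:\,m\mid k}\langle s_k,a_{k,m}\rangle$. Let $N_R^*(M)$ be the least buffer length that permits unbiasedness in every slot.

**Theorem 4 (Bandwidth–Buffer Trade-off)** For all $M$, $R$ and integers $2\le q\le2^R$,

$$N_R^*(M)\le q\left\lceil\frac M{q-1}\right\rceil-2, \tag{9}$$

and weights in $\{0,1\}$ achieve this bound. For each fixed $R$,

$$1+\frac1{5\cdot4^R}\le\liminf_{M\to\infty}\frac{N_R^*(M)}M\le\limsup_{M\to\infty}\frac{N_R^*(M)}M\le1+\frac1{2^R-1}. \tag{10}$$

*Proof:* Given in Appendix D.

**Remark 5 (Number of Sub-Bands)** For large $M$, a buffer of length $(1+\epsilon)M$ needs $R\ge\frac12\log_2\frac1{5\epsilon}$, and any $R>\log_2(1+1/\epsilon)$ suffices. Thus no fixed $R$ supports $N=M$ for all $M$. Taking $q=M+1$ shows that $\lceil\log_2(M+1)\rceil$ sub-bands achieve $N=M-1$, as orthogonal access does.

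**Remark 6 (Joint Decoding)** If each aggregate is decoded from a single sub-band, Theorem 1 forces $R(2-2/\lambda)\ge1$ in the limit, that is, $\lambda\ge1+1/(2R-1)$. The exponential gain in (10) therefore requires combining sub-bands.

## V. Numerical Examples

The values in this section come from exact calculation. No training experiments were run.

### A. Eight Tiers

Let $M=N=8$, and write $G_m^t$ for the gain of tier $m$ at slot $t$.

- In the window $[236,244]$, tiers 5 and 8 appear only in slot 240.
- In $[241,249]$, tiers 5 and 7 appear only in slot 245.
- In $[239,247]$, tier 8 appears only in slot 240, tier 7 only in slot 245, and tier 5 in both.

Suppose that these seven gains lie in $[1-\eta,1+\eta]$ with $\eta<1$. Then (3) gives

$$G_5^{247}=G_8^{247}\,\frac{G_5^{244}}{G_8^{244}}+G_7^{247}\,\frac{G_5^{249}}{G_7^{249}}. \tag{11}$$

Hence $(1+\eta)^2\ge2(1-\eta)^2$, so $\eta\ge3-2\sqrt2$. Some tier is misweighted by more than 17% in one of these three slots, and the pattern repeats every 280 slots.

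### B. Achievable Look-Back

Table II evaluates (7) and (9) with the best $h$ and $q$. The entries are achievable, but need not be optimal at these finite values of $M$.

**TABLE II: Achievable Look-Back in Slots**

| $M$ | Mean, disjoint frames | Mean, twin frames | Peak, $R=1$ | Peak, $R=2$ | Peak, $R=3$ |
|---|---|---|---|---|---|
| 8 | 10.50 | 9.82 | 14 | 10 | 8 |
| 12 | 16.50 | 15.47 | 22 | 14 | 12 |
| 63 | 93.00 | 87.60 | 124 | 82 | 70 |

## VI. Conclusion

We determined the asymptotic cost of superposition for unbiased linear aggregation on the time-triggered schedule. The worst-case look-back grows from about $M$ to $2M$, the optimal mean is about $\sqrt2M$, and a buffer of length $\lambda M$ can serve a fraction $2-2/\lambda$ of the slots. Logarithmically many sub-bands remove the excess. The exact exponential base in (10), which lies between 2 and 4, remains open, as does the effect of a constraint on noise amplification.

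## Appendix A
## Proof of Lemmas

The first lemma finds complete bipartite patterns of shared slots. Such patterns were constructed in a single interval, with freely chosen moduli, by van Doorn, Li and Tang [14], following Erdős and Selfridge. We need them almost everywhere, at prescribed positions, and avoiding any small set of tiers.

**Lemma 1 (Patterns)** Fix an integer $n\ge10$ and $\rho>0$, and put $\Delta=M/n$. There is $c=c(n)>0$ such that, for all large $M$, every positive integer $j$ outside a set of upper density at most $\rho$ is *rich* in the following sense. For every set $E$ of at most $cM$ tiers, there are slots $x_\nu,x'_\nu$, indexed by the integers $\nu$ with $|\nu-j|\le2n$, such that:

1. $x_\nu$ and $x'_\nu$ are within $\Delta/4$ of $\nu\Delta$;
2. if $1\le\nu'-\nu\le n-1$, then $x'_{\nu'}-x_\nu$ is a tier outside $E$ that divides both slots.

*Proof:* We first build one pattern, using the coprimality device of Gödel's $\beta$-function. Put $H=40n$, $Z=(Hn)!$ and $Q=ZH$. For $|\nu|\le2n$, let

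$$X_\nu=Z(H+1)\nu,\qquad X'_\nu=ZH\nu+1.$$

Both are within $Q/20$ of $Q\nu$. There are at most $4n^2$ pairs with $1\le\nu'-\nu\le n-1$. For each of them,

$$D_{\nu\nu'}:=X'_{\nu'}-X_\nu=1+Zb_{\nu\nu'},\qquad b_{\nu\nu'}=H(\nu'-\nu)-\nu.$$

The $b_{\nu\nu'}$ are distinct integers in $(0,Hn)$. A prime dividing two of the $D_{\nu\nu'}$ cannot divide $Z$, so it divides a nonzero difference of the $b_{\nu\nu'}$. That difference divides $Z$, a contradiction. The $D_{\nu\nu'}$ are therefore pairwise coprime. Let $P\ge0.95Q$ be their product. The Chinese remainder theorem gives an integer $K$ with $D_{\nu\nu'}\mid K+X_\nu$ for all pairs.

Next we dilate the pattern. Let $d_0=\Delta/Q$ and $w=\lfloor\Delta/20\rfloor$, and let $d$ range over the integers in $[(1-\frac1{20n})d_0,d_0]$. Note that $w\le dP$. Let $\chi_d(t)$ indicate that the residue of $t-dK$ modulo $dP$ lies in $[0,w)$.

Suppose that $|t-j\Delta|\le\Delta/20$ and $\chi_d(t)=1$. Then $|d(K+eP)-j\Delta|\le\Delta/10$ for some integer $e$. Set

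$$x_{j+\nu}=d(K+eP+X_\nu),\qquad x'_{j+\nu}=d(K+eP+X'_\nu).$$

Their distance from $(j+\nu)\Delta$ is at most $\Delta/10+dQ/20+2nQ(d_0-d)\le\Delta/4$. Each difference $dD_{\nu\nu'}$ is positive, is at most $(n-\frac12)\Delta<M$, and divides its two slots. Each tier in $E$ equals such a difference for at most $4n^2$ values of $d$. Hence $j$ is rich if $\Phi(t):=\sum_d\chi_d(t)>4n^2cM$ for some integer $t$ within $\Delta/20$ of $j\Delta$.

Let $t$ be uniform modulo a common period of the $\chi_d$. For large $M$, we have $\mathbb E\Phi=\sum_dw/(dP)\ge c_1M$ with $c_1=c_1(n)>0$. Put $\gamma=\gcd(d,d')$. Given $t$ modulo $\gamma P$, the variables $\chi_d$ and $\chi_{d'}$ are independent. Their conditional means differ from their means by at most $\gamma/d$ and $\gamma/d'$. Therefore

$$\operatorname{Var}\Phi\le\sum_{d,d'}\frac{\gcd(d,d')^2}{dd'}\le\frac4{d_0^2}\sum_{\gamma\le d_0}\gamma^2\Big(\frac{d_0}\gamma\Big)^2\le4M. \tag{12}$$

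By Chebyshev's inequality, the integers with $\Phi(t)<c_1M/2$ have density at most $16/(c_1^2M)$. Take $c=c_1/(10n^2)$. Each non-rich $j$ accounts for at least $\Delta/20$ such integers, and these sets are disjoint for different $j$. The non-rich $j$ thus have upper density at most $320/(c_1^2M)$, which is below $\rho$ for large $M$. ∎

**Lemma 2 (Locking)** Let tiers $m,m'$ divide $z$. Let $s$ be supported in an interval that contains no multiple of either tier other than $z$. If $G_m(s)$ and $G_{m'}(s)$ are within $\eta\le1/3$ of one, then

$$|a_{z,m'}-a_{z,m}|\le3\eta\,|a_{z,m}|. \tag{13}$$

*Proof:* The gains are $s_za_{z,m}$ and $s_za_{z,m'}$. They differ by at most $2\eta$, and the first is at least $2/3$. ∎

An *odd chain* for an interval $I$ is a sequence of slots $z_0,\dots,z_L$ with the following properties. The length $L$ is odd, and $z_0,z_L\notin I$. Each $m_l=|z_l-z_{l-1}|$ is a tier dividing $z_l$. Every multiple of $m_l$ in $I$ belongs to $\{z_{l-1},z_l\}$.

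**Lemma 3 (Odd Chains)** Take an odd chain for $I$, and let $0\le\eta<1/(7L)$. Suppose that (13) holds with $(z,m,m')=(z_l,m_l,m_{l+1})$ whenever $z_l\in I$. Then no decoder supported in $I$ has $|G_{m_l}(s)-1|\le\eta$ for all $l$.

*Proof:* Suppose that $s$ is such a decoder. Put $\theta_l=s_{z_l}a_{z_l,m_l}$ and $\theta'_l=s_{z_l}a_{z_l,m_{l+1}}$, wherever these are defined. Then

$$\theta'_0=\theta_L=0,\qquad|\theta'_{l-1}+\theta_l-1|\le\eta,\qquad|\theta'_l-\theta_l|\le3\eta|\theta_l|.$$

Let $e_l=1$ for odd $l$ and $e_l=0$ for even $l$. If $|\theta'_{l-1}-e_{l-1}|\le7\eta(l-1)$, then $|\theta_l-e_l|\le7\eta(l-1)+\eta<1$. Thus $|\theta_l|\le2$, and $|\theta'_l-e_l|\le7\eta l$ if $l<L$. Induction gives $|\theta_L-1|<1$, which contradicts $\theta_L=0$. ∎

## Appendix B
## Proof of Theorem 1

Fix $n\ge10$ and $\rho>0$, and take $c$ from Lemma 1. Put

$$\ell=n-3,\qquad\eta=\frac1{14n},\qquad\delta=\frac{c\eta}{4n}.$$

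In Steps 1 and 2, positions and lengths are measured in units of $\Delta=M/n$. For an integer $j\ge1$, let $\omega_j$ be the least positive integer for which $[j-\omega_j,j]$ is $\delta$-decodable, or $\infty$ if there is none.

Fix a horizon $J$, and let $\mathcal J$ be the set of rich $j\le J$ with $\omega_j\le2\ell$. For $j\in\mathcal J$, put $i_j=j-\omega_j$ and define

$$I_j=[i_j,j],\qquad C_j=[j-\ell,\ i_j+\ell],\qquad U=\bigcup_{j\in\mathcal J}C_j. \tag{14}$$

Choose a decoder $s^j$ supported in $I_j$ with bias at most $\delta$. The *core* $C_j$ is nonempty, and $z\in C_j$ implies $I_j\subseteq[z-\ell,z+\ell]$.

**Step 1: No $I_j$ with $j\in\mathcal J$ is contained in $U$.**

Suppose that $I_j\subseteq U$, and write $i=i_j$. A core $C_{j'}$ can meet $I_j$ only if $j-3\ell\le j'\le j+\ell$. Let $E$ consist of the tiers with $|G_m(s^{j'})-1|>\eta$ for some $j'\in\mathcal J$ in this range. There are at most $4n$ such indices, including $j$, so $|E|\le4n\delta M/\eta=cM$.

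Apply Lemma 1 to $j$ and $E$. With $\mu=\max(i-1,\ j-n+2)$, consider the sequence

$$x_{i-1},\ x'_{i+n-2},\ x_i,\ x'_{i+n-1},\ \dots,\ x_\mu,\ x'_{\mu+n-1}. \tag{15}$$

All indices are within $2n$ of $j$. Consecutive indices differ by $n-1$ or $n-2$, so every link is a tier outside $E$ of length greater than $\ell$. The number of links is $L=2(\mu-i+2)-1<2n$. The first slot lies to the left of $I_j$ and the last to its right.

We check that the links have no other multiples in $I_j$. The multiple after the right end of a link lies beyond

$$i+n-2-\tfrac14+\ell=i+2\ell+\tfrac34>j.$$

If $\mu=i-1$, the only left end is already below $i$. Otherwise, the multiple before the left end of a link lies below

$$j-n+2+\tfrac14-\ell=j-2\ell-\tfrac34<i.$$

Thus (15) is an odd chain for $I_j$.

Every chain slot $z\in I_j$ lies in some core $C_{j'}$. Its two links are longer than $\ell$, so they have no multiple in $I_{j'}$ other than $z$. Lemma 2, applied to $s^{j'}$, gives (13) at $z$. Lemma 3 now excludes the decoder $s^j$, a contradiction.

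**Step 2: Counting within one component.**

Let $[v,w]$ be a connected component of $U$. Its endpoints are integers. Associate with it the *block* of $b=w-v+1$ integers $v+\ell,\dots,w+\ell$. The blocks are disjoint, cover $\mathcal J$, and lie in $[1,J+2\ell]$.

If $j\in\mathcal J$ lies in this block, then $C_j\subseteq[v,w]$, so $i_j+\ell\le w$. By Step 1, either $i_j<v$ or $j>w$.

Suppose also that $\omega_j\le\ell+h$, where $0\le h<\ell$ is an integer. Then $j\le i_j+\ell+h\le w+h$, which leaves at most $(b-\ell+h)_+$ values of $j$. Moreover, either $v+\ell\le j<v+\ell+h$ or $w<j\le w+h$. The number of such $j$ is therefore at most

$$\varphi_b(h)=\min\{2h,\ (b-\ell+h)_+\}\le\frac{2h}{\ell+h}\,b. \tag{16}$$

For the last inequality, use the first term when $b\ge\ell+h$ and the second term otherwise.

Since $\varphi_b(0)=0$, every $j\in\mathcal J$ has $\omega_j>\ell$. As $\varphi_b$ is nondecreasing, summing over the $j\in\mathcal J$ in the block gives

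$$\sum_j(2\ell-\omega_j)\le\sum_{h=0}^{\ell-1}\varphi_b(h)\le\int_0^\ell\varphi_b(h)\,dh\le(2-\sqrt2)\,\ell b. \tag{17}$$

To verify the last step, put $r=b/\ell$. If $r\le1$, the integral is at most $b^2/2\le\ell b/2$. If $r\ge2$, it is at most $\ell^2\le\ell b/2$. If $1\le r\le2$, it equals $\ell b\,(2-r/2-1/r)$, and $r/2+1/r\ge\sqrt2$.

**Step 3: Returning to slots.**

The interval $((j-1)\Delta,j\Delta]$ contains between $\Delta-1$ and $\Delta+1$ slots. Each of its slots $t$ satisfies

$$\omega_j\le A_\delta(t)/\Delta+2. \tag{18}$$

Sum (16) over the blocks with $h=\lfloor\lambda n\rfloor+2-\ell$, add the non-rich indices, and let $J\to\infty$. By (18),

$$\Psi_\delta(\lambda M)\le\Big(1+\frac1\Delta\Big)\Big(2-\frac{2\ell}{\lambda n+2}+\rho\Big)\le\Big(1+\frac1\Delta\Big)\Big(2-\frac2\lambda+\frac{10}n+\rho\Big). \tag{19}$$

If this $h$ is at least $\ell$, the middle expression is at least one, so (19) holds trivially.

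Likewise, summing (17) shows that the lower limit of the average of $\min(\omega_j,2\ell)$ is at least $\sqrt2\ell-2\ell\rho$. By (18),

$$\bar A_\delta\ge(\Delta-1)\big(\sqrt2\ell-2\ell\rho-2\big). \tag{20}$$

Choose $n$ large and $\rho$ small in terms of $\epsilon$, and then $M$ large. Now (19) and (20) give (5). ∎

## Appendix C
## Proof of Theorem 2

Suppose that $A_0(t)\le N$ for all $t$, and call tier $m$ *slow* if $2m\ge N+2$. If slow tiers $m\le m'$ divide $z$, then $(z-m,z+m)$ contains a window of $N+1$ slots. Lemma 2 with $\eta=0$ gives $a_{z,m}=a_{z,m'}$. By Lemma 3, no window of $N+1$ slots has an odd chain made of slow tiers.

**Failure of $N=M$ for $M\ge8$.** The tiers $M-3$, $M-1$ and $M$ are slow. Choose $k'\equiv0\pmod M$ with $k'\equiv-1\pmod{M-1}$, and put $k=(M-3)k'$. Then

$$k+M,\quad k,\quad k+M-3,\quad k-2$$

is an odd chain for $[k-1,k+M-1]$, with links $M$, $M-3$ and $M-1$. Hence $N^*(M)>M$.

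**Sufficiency of $N=M$ for $M\le7$.** A tier $m\le M/2$ can copy the weights of one of its multiples in $(M/2,M]$ and stay silent otherwise. It therefore suffices to treat the tiers in $(M/2,M]$, of which there are at most four. Start with $a_{k,m}=1$.

In a window of $M+1$ slots, each of these tiers has one or two multiples. It imposes either a *pin* $s_z=1$ or an *edge* $s_z+s_{z+m}=1$. Every edge joins the two halves of the window, so the edges form a bipartite graph. A solution in $\{0,1\}$ exists unless an odd path joins two pins. With at most four tiers, such a path is a single edge.

Suppose that tier $m$ supplies this edge, tier $m_1$ pins $z$, and tier $m_2$ pins $z+m$. The window lies in $(z+m-m_2,\ z+m_1)$, so

$$M+1\le m_1+m_2-m-1. \tag{21}$$

For $M\le6$, no three distinct tiers in $(M/2,M]$ satisfy (21). For $M=7$, it forces $m=4$ and $\{m_1,m_2\}=\{6,7\}$. The edge is then $\pm\{24,28\}$ modulo 84.

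For $M=7$, change the encoder by setting $a_{k,4}=0$ when $k\equiv\pm24\pmod{84}$. Windows without such a slot are decodable by the argument above. By symmetry, consider a window containing a slot congruent to 24, and label its slots modulo 84. Tier 4 now pins 20 or 28. By (21), any remaining obstruction is an edge from this new pin to a pin of another tier.

The only candidate edges are $\{20,25\}$ and $\{23,28\}$ of tier 5, and $\{21,28\}$ of tier 7. Slots 25 and 23 are divisible by neither 6 nor 7. Slot 21 is not divisible by 6, and tier 5 cannot pin it because slot 26 is in the window. Thus every window is decodable.

**Proof of (6).** The upper bound follows from Theorem 3. For the lower bound, we use the estimate of Baker, Harman and Pintz [15] that, for some constant $c_2>0$ and all large $x$,

$$\pi(x+x^{0.525})-\pi(x)\ge c_2\,x^{0.525}/\log x.$$

Put $H=M^{0.525}$, and suppose that $N\le2M-6H-2$ suffices. Call the primes in $[M-H,M]$ *long* and those in $[M-3H,M-2H]$ *short*. All are slow tiers, and there are $\Omega(H/\log M)$ of each kind.

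Starting from $z_0=0$, alternately add a new long prime and subtract a new short prime. Stop at the first odd $L$ with $z_L>N+1$. Every two steps advance by at least $H$, so $L=O(M^{0.475})$ and there are enough primes.

The right end of each link is at least $M-H$. One more step of that link reaches at least $2M-4H>N+1$. The left end is either $0$ or at most $N+1-(M-3H)$, so one step backward reaches a negative number.

The primes $m_l$ are distinct, so the Chinese remainder theorem gives $K$ with $m_l\mid K+z_l$ for all $l$. The slots $K+z_l$ form an odd chain of slow tiers for $[K+1,K+N+1]$, a contradiction. ∎

## Appendix D
## Proof of Theorem 4

**Achievability.** We split an interval into tree nodes from the suffix of one block and the prefix of the next. This device is standard for sliding-window sums; see, e.g., [16]. Here we apply it to the set of frames that contain a slot.

Put $h=\lceil M/(q-1)\rceil$, and let frame $i\in\mathbb Z$ be $((i-q+1)h,\ ih]$. Each frame has at least $M$ slots. The indices of the frames containing slot $k$ form an interval $J(k)$ of exactly $q-1$ integers.

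Partition the frame indices into blocks of $q$ consecutive integers. Place the same binary tree of depth at most $R$ on every block, with intervals as nodes and singletons as leaves.

The interval $J(k)$ lies strictly between two consecutive copies of one leaf. It is the disjoint union of the right siblings along the path to the first copy and the left siblings along the path to the second. Each level of the path contributes one sibling, so there are at most $R$ *pieces*. The parent of each piece contains an excluded leaf. The pieces are therefore exactly the maximal nodes contained in $J(k)$. Assign one sub-band of slot $k$ to each piece.

Fix a tier $m$, and consider all pieces of all slots divisible by $m$. They cover $\mathbb Z$, since each frame contains a multiple of $m$. Any two nodes are nested or disjoint, so the distinct maximal pieces in this family partition $\mathbb Z$. For each maximal piece, choose one slot divisible by $m$ that has this piece, and let tier $m$ transmit with weight one on the corresponding sub-band. Its other weights are zero.

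At slot $t$, put $i=\lfloor t/h\rfloor$ and add all received sub-bands whose piece contains $i$. These belong to slots of frame $i$, and every tier is counted exactly once. The look-back is at most $(h-1)+((q-1)h-1)=qh-2$. This proves (9), and $q=2^R$ gives the upper bound in (10).

**Converse.** We use the skew two-families theorem of Lovász [17]; see also [18, Theorem 4.3]. Let $(S_r,T_r)$ be a finite sequence of pairs of real subspaces of dimension at most $R$. Suppose that $S_r\cap T_r=\{0\}$ for all $r$, and $S_{r'}\cap T_r\ne\{0\}$ for all $r'<r$. Then there are at most $C=\binom{2R}R$ pairs. The form with dimension at most $R$ follows from the usual one by adding independent new directions. A related bound for covering staircases by rectangles appears in [19].

Put $n=10C$, and suppose that some $N\le(1+1/n)M$ suffices for a large $M$. Take a rich $j$ from Lemma 1, with $E=\emptyset$, and measure positions in units of $\Delta$. For $r=0,\dots,C$, the interval

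$$I_r=[j+5r,\ j+5r+n+2]$$

contains $N+1$ consecutive slots, so it has an unbiased decoder $s^r$. For each slot $k$, define

$$V(k)=\big\{(\langle s_k^r,a\rangle)_{r=0}^C:\ a\in\mathbb R^R\big\}\subseteq\mathbb R^{C+1}.$$

This subspace has dimension at most $R$. Put $\xi_r=x_{j+5r-1}$ and $\xi'_r=x'_{j+5r+n+3}$, which lie just to the left and right of $I_r$. Vectors in $V(\xi_r)$ vanish in all coordinates $\ge r$. Vectors in $V(\xi'_r)$ vanish in all coordinates $\le r$.

For $r'<r$, the indices of $\xi_r$ and $\xi'_{r'}$ differ by $n+4-5(r-r')\in[n/2+4,\ n-1]$. These two slots are thus consecutive multiples of a tier of length greater than $n/2+3$. Its other multiples lie outside $[j,\ j+3n/2+2]$, which contains every $I_r$. All the decoders give this tier gain one, so the all-ones vector satisfies

$$\mathbf 1\in V(\xi'_{r'})+V(\xi_r)\qquad(r'<r). \tag{22}$$

Let $S_r$ and $T_r$ be the images of $V(\xi'_r)$ and $V(\xi_r)$ in $\mathbb R^{C+1}/\mathbb R\mathbf 1$. Neither original space contains a nonzero multiple of $\mathbf 1$, because coordinate $r$ vanishes. Hence (22) gives $S_{r'}\cap T_r\ne\{0\}$ for $r'<r$.

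If $f\in V(\xi_r)$ and $f'\in V(\xi'_r)$ differ by a multiple of $\mathbf 1$, coordinate $r$ shows that $f=f'$. Their supports are disjoint, so both are zero. Thus $S_r\cap T_r=\{0\}$.

We have found $C+1$ pairs, contradicting the two-families theorem. Therefore $N_R^*(M)>(1+\frac1{10C})M$ for all large $M$. Since $C\le4^R/2$, the lower bound in (10) follows. ∎

## References

[1] Z. Zheng, Y. Deng, W. Yi, H. Shin, and A. Nallanathan, "Over-the-air computation enabled semi-asynchronous wireless federated learning."

[2] X. Zhou, Y. Deng, H. Xia, S. Wu, and M. Bennis, "Time-triggered federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 12, pp. 11066–11079, 2022.

[3] L. Yu, X. Sun, R. Albelaihi, and C. Yi, "Latency aware semi-synchronous client selection and model aggregation for wireless federated learning," *arXiv:2210.10311*, 2022.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, pp. 491–506, 2020.

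[5] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optim.*, vol. 18, no. 1, pp. 29–51, 2007.

[6] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Adv. Neural Inf. Process. Syst.*, 2021.

[7] "Semi-asynchronous federated edge learning mechanism via over-the-air computation," *arXiv:2305.04066*, 2023.

[8] "Air-FedGA: A grouping asynchronous federated learning mechanism exploiting over-the-air computation," *arXiv:2507.05704*, 2025.

[9] M. F. Ul Abrar and N. Michelusi, "Biased federated learning under wireless heterogeneity," *arXiv:2503.06078*, 2025.

[10] T. Yu, C. Song, J. Wang, and M. Chitnis, "Momentum approximation in asynchronous private federated learning," *arXiv:2402.09247*, 2024.

[11] P. Erdős and C. Pomerance, "Matching the natural numbers up to $n$ with distinct multiples in another interval," *Indag. Math.*, vol. 42, pp. 147–161, 1980.

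[12] W. van Doorn, "On the length of an interval that contains distinct multiples of the first $n$ positive integers," *arXiv:2601.16972*, 2026.

[13] K. Chen and S. Korsky, "Improved bounds for distinct multiples in intervals," *arXiv:2607.26450*, 2026.

[14] W. van Doorn, Y. Li, and Q. Tang, "Optimal bounds for an Erdős problem on matching integers to distinct multiples," *arXiv:2603.28636*, 2026.

[15] R. C. Baker, G. Harman, and J. Pintz, "The difference between consecutive primes, II," *Proc. London Math. Soc.*, vol. 83, no. 3, pp. 532–562, 2001.

[16] J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, and N. Taft, "Private decayed sum estimation under continual observation," *arXiv:1108.6123*, 2011.

[17] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977, pp. 45–86.

[18] A. Scott and E. Wilmer, "Combinatorics in the exterior algebra and the Bollobás two families theorem," *arXiv:1907.06019*, 2019.

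[19] G. Damásdi, S. Felsner, A. Girão, B. Keszegh, D. Lewis, D. T. Nagy, and T. Ueckerdt, "On covering numbers, Young diagrams, and the local dimension of posets," *arXiv:2001.06367*, 2020.
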